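# Counterfactual Invariance Across Experiments: A Graphical Criterion for One Intervention, Quantum Games for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an outcome that is counterfactually invariant in some experiments must be invariant in another, for causal models with a known graph and full support. Suppose the outcome is invariant in the unperturbed model. If each known experiment holds one covariate fixed, we give a necessary and sufficient graphical criterion for every new experiment. It is the same for discrete and continuous variables. If an experiment may hold two covariates fixed, smooth models are still governed by counting paths, but discrete models reproduce the theory of quantum nonlocal games. For every linear system game we construct an implication that fails in an additive, finite or countable causal model exactly when the game has a perfect classical, finite-dimensional quantum or commuting-operator strategy, respectively. Hence the criterion for one covariate has no computable extension to two.

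## 1 Introduction

Causal language is widely used to say what a predictor should ignore. *Counterfactual invariance* asks that changing a spurious or sensitive variable would leave the outcome of every individual unchanged (Kusner et al., 2017; Veitch et al., 2021). Fawkes and Evans (2023) compared versions of this definition and asked what it implies about the causal graph. They observed that an outcome can be invariant while descending from the variable that is changed.

Invariance of this kind may rest on cancellation, and an experiment that holds another covariate fixed can then destroy it. Our aim is to find out when it survives. If the outcome is invariant in several experiments, in which others must it be invariant? Holding every covariate fixed gives a special case: when do these invariances rule out a direct edge?

We first treat smooth and additive models, where the answer is linear algebra on directed paths. We then show that, for an outcome which is invariant to begin with, single-variable experiments have exactly the same consequences in nonlinear discrete models. These consequences can be read from the graph.

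Finally we show that this agreement ends at two variables. Two-variable experiments can force the states of an ordinary causal model to carry an action of the solution group of any linear system game. The Mermin–Peres magic square then gives an inference that is valid in every smooth model and false in a finite one. A theorem of Slofstra (2019) shows that no algorithm recognises the inferences valid in finite models.

Proofs are in the appendix.

## 2 Background

**Notation.** The outcome is $Y$, the intervening variable is $Z$, and $X$ is the set of remaining covariates. These are the vertices of a DAG $\mathcal G$. Unless stated otherwise, a *path* is a directed path from $Z$ to $Y$. Addition modulo 2 is written $\oplus$.

**Structural causal models.** A model on $\mathcal G$ consists of assignments $V=f_V(\mathrm{Pa}(V),N_V)$ with independent noise variables. A function may ignore some of its arguments.

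All our models are *positive*: for every covariate $V$ and every value of its parents, the map $n\mapsto f_V(\mathrm{pa},n)$ is onto. For discrete variables this says that each covariate has strictly positive conditional probabilities. We do not require this of $Y$, so $Y$ may be a deterministic predictor.

We consider four classes of positive models.

- **Smooth.** Variables and noises take values in Euclidean spaces of any dimension, each $f_V$ is $C^1$, and each noise has full support.
- **Discrete.** Variables and noises have countable domains, and every noise value has positive probability.
- **Finite.** The model is discrete and all domains are finite.
- **Additive.** The model is finite, the domains are abelian groups, and $V=\sum_{U\in\mathrm{Pa}(V)}B_{VU}(U)+N_V$ for homomorphisms $B_{VU}$.

### 2.1 Definitions of Invariance Under an Experiment

For $W\subseteq X$, let $Y(z,w)$ be the outcome when we intervene to set $Z=z$ and $W=w$.

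**Definition 2.1.** The outcome is **invariant under** $W$ if
$$Y(z,w)\overset{a.s.}{=}Y(z',w)\qquad\text{for all }z,z',w.$$

This is the almost sure counterfactual invariance of Fawkes and Evans (2023), applied to the experiments that hold $W$ fixed. It says that a controlled direct effect (Pearl, 2001) vanishes for every individual. Invariance under $\emptyset$ is counterfactual invariance itself. Invariance under any set containing $\mathrm{Pa}(Y)\setminus\{Z\}$ says that there is no edge from $Z$ to $Y$.

In all four classes the equality holds almost surely if and only if it holds at every noise value. For smooth models this follows from continuity. We use the latter form throughout.

**Definition 2.2.** A family $\Sigma$ of subsets of $X$ **implies** $W$ in a class if every model on $\mathcal G$ in that class which is invariant under each member of $\Sigma$ is also invariant under $W$.

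**Covariates that are not on a path.** Covariates that are not ancestors of $Y$ play no role. By positivity, holding a non-descendant of $Z$ fixed is the same as choosing its noise. Fixing the noise of all non-descendants leaves a model of the same class on the remaining variables. We may therefore delete both kinds of covariate from $\mathcal G$, $\Sigma$ and $W$. From now on we assume that there is a path and that every covariate lies on one.

## 3 Experiments and the Causal Graph

We start with a familiar cancellation; see, for instance, Vollmer et al. (2026).

**Example 3.1.** Let all variables be binary, with $X=Z\oplus N_X$ and $Y=X\oplus Z\oplus N_Y$. Then $Y$ is invariant under $\emptyset$ but not under $\{X\}$.

Lemma 3.1 of Fawkes and Evans (2023) states that counterfactual invariance excludes the edge $Z\to Y$. The example shows that this needs a further hypothesis, which Corollary 3.3 below identifies.

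### 3.1 Paths Decide Smooth and Additive Models

Let $t_W$ be the vector indexed by paths, with $t_W(\pi)=1$ if $\pi$ avoids $W$ and $t_W(\pi)=0$ otherwise.

**Proposition 3.1.** *For any $\mathcal G$, $\Sigma$ and $W$:*

- *$\Sigma$ implies $W$ in smooth models if and only if $t_W$ is a rational combination of the vectors $t_{W'}$, $W'\in\Sigma$. Otherwise there is a linear Gaussian counterexample.*
- *$\Sigma$ implies $W$ in additive models if and only if $t_W$ is an integer combination of these vectors.*

*Both conditions can be checked in polynomial time.*

The underlying idea is the path rule of Wright (1934). Vollmer et al. (2026) characterise a single individual-level cancellation by a zero of the Jacobian. Proposition 3.1 determines which cancellations follow from others.

Discrete models have no chain rule, and counting paths can give the wrong answer for them.

**Example 3.2.** Let $Z$ be binary and, with a separate noise in each equation, let
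$$X_i=Z\oplus N\quad(i\le 3),\qquad M=X_1\oplus X_2\oplus X_3\oplus N,$$
$$X'_j=M+N \bmod 3\quad(j\le 4),\qquad Y=X'_1+\dots+X'_4+N \bmod 3.$$
Then $Y$ is invariant under each $\{X_i\}$ and each $\{X'_j\}$. We also have
$$\sum_j t_{\{X'_j\}}-\sum_i t_{\{X_i\}}=3t_\emptyset-2t_\emptyset=t_\emptyset .$$
Nevertheless $Y(0)\ne Y(1)$ at every noise value.

### 3.2 Single-Variable Experiments Can Be Read from the Graph

This failure cannot occur for single-variable experiments if the outcome is counterfactually invariant to begin with.

Given $W$, let $D$ be the set of covariates that lie on no path avoiding $W$. Note that $W\subseteq D$. Call an edge $U\to V$ an *exit* if $U\in D$ and $V\notin D$.

**Theorem 3.2.** *Let $S,W\subseteq X$ and $\Sigma=\{\emptyset\}\cup\{\{V\}:V\in S\}$. The following are equivalent.*

1. *$\Sigma$ implies $W$ in all four classes.*
2. *$\Sigma$ implies $W$ in at least one of the four classes.*
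3. *$t_W$ is a rational combination of the vectors $t_{W'}$, $W'\in\Sigma$.*
4. *No path leaves $D$ and later returns to it, and there are integers $h^-(V),h^+(V)$ such that*
$$h^-(V)-h^+(U)=\mathbb 1\{U\to V\text{ is an exit}\}\quad\text{for every edge }U\to V,$$
$$h^-(V)=h^+(V)\quad\text{for every }V\in X\setminus S.$$

The set $W$ is arbitrary, so the theorem describes all joint interventions that are covered by the single-variable experiments.

Two cases have a simpler form. Let $\mathcal B$ be the undirected graph with two vertices $V^-,V^+$ for each variable $V$. Join $U^+$ to $V^-$ whenever $U\to V$, and join $V^-$ to $V^+$ for each $V\in X\setminus S$. An edge is a *bridge* if it lies on no cycle.

**Corollary 3.3.** *For $\Sigma$ as in Theorem 3.2, and in each of the four classes:*

- *for $V\in X\setminus S$, $\Sigma$ implies $\{V\}$ if and only if $V^-V^+$ is a bridge of $\mathcal B$;*
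- *if $\mathcal G$ contains $Z\to Y$, then $\Sigma$ implies that this edge is absent if and only if $Z^+Y^-$ is a bridge of $\mathcal B$.*

Taking $S=\emptyset$, counterfactual invariance alone excludes the edge exactly when there is no other path. Even all single-variable experiments together may not be enough.

**Example 3.3.** Let $X_1=Z+N_1$, $X_2=Z-X_1+N_2$ and $Y=Z-X_1-X_2+N_Y$. Then $Y$ is invariant under $\emptyset$, $\{X_1\}$ and $\{X_2\}$, although the direct edge is present. The responsible cycle is $Z^+,X_2^-,X_1^+,Y^-$. Without the edge $X_1\to X_2$, the same three invariances would exclude $Z\to Y$ in every class.

## 4 Experiments and Nonlocal Games

We now allow experiments that hold two covariates fixed. To describe what happens we need some facts from quantum information.

Consider a finite system of non-empty linear equations $\sum_{k\in E}u_k=\delta_E$ over $\mathbb Z_2$. In the associated *linear system game*, one player receives an equation and returns a satisfying assignment of its variables. The other player receives one of those variables and returns a bit. They cannot communicate, and they win if their answers agree. A strategy is *perfect* if it always wins.

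The *solution group* $\Gamma$ has a generator $g_k$ for each variable and a further generator $J$. All generators square to the identity and $J$ is central. Generators in a common equation commute, and $\prod_{k\in E}g_k=J^{\delta_E}$ for each equation. We use the following known results.

- **(G1)** A perfect classical strategy exists if and only if the system has a solution (Cleve and Mittal, 2014).
- **(G2)** A perfect finite-dimensional quantum strategy exists if and only if $J$ is non-trivial in some finite-dimensional representation of $\Gamma$ (Cleve and Mittal, 2014; see Slofstra, 2019, Theorem 3.2). Finitely generated linear groups are residually finite (Malcev, 1940), so this holds if and only if $J$ is non-trivial in a finite quotient of $\Gamma$.
- **(G3)** A perfect commuting-operator strategy exists if and only if $J\ne1$ in $\Gamma$ (Cleve et al., 2017).
- **(G4)** The properties in (G2) and (G3) are both undecidable, and some system has the second without the first (Slofstra, 2019, Theorems 1.1 and 1.2 and Corollary 1.4).

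**Theorem 4.1.** *From any linear system one can compute, in polynomial time, a DAG and a family $\Sigma$ of sets of at most two covariates with the following properties. Every covariate has at most two parents, and $\mathrm{Pa}(Y)=\{Z,L,R\}$ for two covariates $L,R$. Consider the statements*

- *(I) $\Sigma\cup\{\emptyset\}$ implies $\{R\}$;*
- *(II) $\Sigma\cup\{\emptyset\}$ implies $\{L,R\}$, that is, there is no edge from $Z$ to $Y$;*
- *(III) $\Sigma\cup\{\{R\}\}$ implies $\emptyset$, that is, $Y$ is counterfactually invariant.*

*Each of the three statements satisfies the following equivalences.*

| It fails in some | if and only if the game has a perfect |
|---|---|
| additive model | classical strategy |
| finite model | finite-dimensional quantum strategy |
| discrete model | commuting-operator strategy |

*When a statement fails, it has a counterexample in that class with $Z$ and $Y$ binary and $P(Y(0,w)=Y(1,w))=0$ for every value $w$ of the set in its conclusion.*

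The causal models here are entirely classical and have no hidden confounders.

### 4.1 Strategies Give Counterexamples

We first rewrite $\Gamma$ using a single type of relation.

**Lemma 4.2.** *One can compute in polynomial time a presentation of $\Gamma$ with generators $x_1,\dots,x_p$, where $x_p=J$, and with $m$ triples $(a,b,c)$ of generators, each standing for the relation $ab=ba=c$. Every generator occurs in a triple and squares to the identity in $\Gamma$.*

**The graph.** There are two chains of covariates. The left chain starts at $L_{0,4}$, whose only parent is $Z$. The $j$th triple adds five covariates, with
$$\mathrm{Pa}(A_j)=\{Z\},\qquad \mathrm{Pa}(L_{j,1})=\{L_{j-1,4},A_j\},\qquad \mathrm{Pa}(L_{j,2})=\{L_{j,1},Z\},$$
$$\mathrm{Pa}(L_{j,3})=\{L_{j,2},A_j\},\qquad \mathrm{Pa}(L_{j,4})=\{L_{j,3},Z\}.$$
The right chain has $\mathrm{Pa}(R_1)=\{Z\}$ and $\mathrm{Pa}(R_i)=\{R_{i-1},Z\}$ for $2\le i\le p$. We write $R_a$ for $R_i$ when $a=x_i$. The parents of $Y$ are $Z$, $L=L_{m,4}$ and $R=R_p$.

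**The experiments.** The family $\Sigma$ consists of $\{L\}$ and, for the $j$th triple $(a,b,c)$, the four sets
$$\{L_{j,1},A_j\},\qquad\{L_{j,1},R_a\},\qquad\{L_{j,2},R_c\},\qquad\{L_{j,3},R_b\}.$$

**Proposition 4.3.** *Let $Q$ be a quotient of $\Gamma$ in which $J\neq1$. Each of (I)–(III) has a counterexample in which $Z$, $Y$ and the $A_j$ are binary and the other covariates take values in $Q$. In the experiment of the conclusion, changing $Z$ always changes $Y$. If $|Q|=2$, the counterexample is additive.*

In this model each block of the left chain multiplies by a commutator that equals the identity. Holding a covariate inside the block exposes the rest of the commutator, and a second intervention on the right chain cancels it. Computing with commutators along a chain is an idea from Barrington (1989). Comparing two copies of a group is in the spirit of Mihailova (1958).

### 4.2 And Counterexamples Give Strategies

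For the converse we assume nothing algebraic about the model. The invariances themselves produce the group action.

**Proposition 4.4.** *Suppose a positive model is a counterexample to one of (I)–(III). Then $\Gamma$ acts on a quotient of the domain of $L$, and $J$ acts non-trivially. If the model is additive, the resulting permutation group is abelian.*

**Example 4.1.** The magic square (Mermin, 1990; Peres, 1990) has nine variables in a $3\times3$ array. The rows and the first two columns sum to $0$, and the last column sums to $1$. Adding all six equations shows that there is no solution. However, the Pauli matrices
$$\begin{pmatrix} I\otimes\sigma_z&\sigma_z\otimes I&\sigma_z\otimes\sigma_z\\ \sigma_x\otimes I&I\otimes\sigma_x&\sigma_x\otimes\sigma_x\\ \sigma_x\otimes\sigma_z&\sigma_z\otimes\sigma_x&\sigma_y\otimes\sigma_y\end{pmatrix}$$
satisfy the relations of $\Gamma$ with $J=-I$, and they generate a group of order 32.

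So (I)–(III) hold in all additive models, and by Proposition 3.1 they hold in all smooth models. Yet each fails in a model with at most 32 states per variable.

**Corollary 4.5.** *Restrict to families $\Sigma$ that contain $\emptyset$ and whose members have at most two elements.*

- *It is undecidable whether $\Sigma$ implies a given single-variable experiment, and whether $\Sigma$ excludes the edge $Z\to Y$. This holds both for finite and for discrete models.*
- *For finite models there is no sound and complete effective proof system, and no computable bound on the size of a smallest counterexample.*
- *Some implication holds in all finite models and fails in a countably infinite one.*

The bound of one covariate per experiment in Theorem 3.2 is therefore sharp.

The closest earlier work on such implications is the study of causal irrelevance by Galles and Pearl (1997) and Bonet (2001). There the individual-level statements are interpreted in models that need not be positive, and the link with games does not arise. Without positivity, any counterexample can be cut down to one noise value and the states generated from $z,z',w$, which gives a computable bound on its size.

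Li (2023) proved that conditional independence implication is undecidable, and Ibeling et al. (2024) deduced the same for causal languages that can express independence. Our statements have no such expressive power. They concern one pair $(Z,Y)$ and depend only on the supports of the noise variables.

## 5 Conclusion

We have studied when counterfactual invariance passes from one set of experiments to another. For an invariant outcome, the consequences of single-variable experiments are determined by the graph, in the same way for all four classes. With two-variable experiments the type of model matters. Smooth models can be handled in polynomial time, while additive, finite and countable models differ as classical, quantum and commuting-operator strategies do.

We have not characterised single-variable experiments in finite models when invariance under $\emptyset$ is not assumed. Example 3.2 shows that the answer there is not given by counting paths.

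## A Proofs

### A.1 Experiments and the Causal Graph

#### A.1.1 Paths Decide Smooth and Additive Models

**Proof of Proposition 3.1.**

*Sufficiency.* In an additive model,
$$Y(z,w)-Y(z',w)=\sum_\pi t_W(\pi)B_\pi(z-z'),$$
where $B_\pi$ is the composition of the homomorphisms along $\pi$. So invariance under $W$ means $\sum_\pi t_W(\pi)B_\pi=0$. Such equations are closed under integer combinations.

In a smooth model, fix $z$, $w$ and the noise, and let $x$ be the resulting values of the covariates. By positivity we can change the noise of the variables in $W$ so that $x$ also arises from setting $Z=z$ alone. This does not change the function $Y(\cdot,w)$.

Let $B_\pi$ now be the product of the matrices of partial derivatives along $\pi$, evaluated at $(z,x)$ and this noise. For any $W'$, holding $W'$ at $x_{W'}$ gives the same values $x$. By the chain rule, the derivative of $Y(\cdot,x_{W'})$ at $z$ is $\sum_\pi t_{W'}(\pi)B_\pi$. This vanishes for every $W'\in\Sigma$, so by linearity it vanishes for $W$. Since $z$, $w$ and the original noise were arbitrary, $Y(\cdot,w)$ is constant.

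*Necessity.* If $t_W$ is outside the rational span, take $K=\mathbb R$. There is a vector $\lambda$ over $K$ with $\lambda\cdot t_{W'}=0$ for all $W'\in\Sigma$ and $\lambda\cdot t_W\neq0$.

If $t_W$ is outside the integer span, such a $\lambda$ exists over $K=\mathbb Z_q$ for some $q$. This is because a non-zero element of a finitely generated abelian group is non-zero in some finite cyclic quotient.

Let $Z\in K$, and give each covariate $V$ one coordinate in $K$ for each directed path $\tau$ from $Z$ to $V$. Write $\tau^*$ for $\tau$ with its last edge removed, and regard $Z$ as the coordinate of the trivial path. Set
$$X_\tau=X_{\tau^*}+N_\tau,\qquad Y=\sum_\pi\lambda(\pi)X_{\pi^*}+N_Y,$$
with independent Gaussian or uniform noises. This model is positive. For every $W'$ it satisfies $Y(z,w')-Y(z',w')=(z-z')\,\lambda\cdot t_{W'}$, so it is a counterexample.

*Complexity.* The inner product $t_{W'}\cdot t_{W''}$ is the number of paths avoiding $W'\cup W''$. Dynamic programming computes it in polynomial time. A combination of real vectors vanishes exactly when its coefficient vector is in the kernel of their Gram matrix. We therefore look for a rational or integer kernel vector whose coefficient at $t_W$ is $-1$. This is a linear system of polynomial size, solvable in polynomial time over $\mathbb Q$ and over $\mathbb Z$ (Kannan and Bachem, 1979). ∎

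#### A.1.2 Single-Variable Experiments Can Be Read from the Graph

We begin with a standard fact about potentials.

**Lemma A.1.** *Give real weights to the edges and covariates of $\mathcal G$. All paths have the same total weight if and only if there are numbers $h^\pm(V)$ such that each edge $U\to V$ has weight $h^-(V)-h^+(U)$ and each covariate $V$ has weight $h^+(V)-h^-(V)$.*

*Proof.* If $h$ exists, the total weight telescopes to $h^-(Y)-h^+(Z)$.

Conversely, two directed paths from $Z$ to $V$ can be continued to $Y$ in the same way, so they have equal weight. Let $h^-(V)$ be this weight without $V$, and $h^+(V)$ the weight including $V$. Put $h^+(Z)=0$. ∎

For the next lemma, take a positive model that is invariant under $\emptyset$ and under $\{V\}$ for each $V\in S$. Fix two values $z_0,z_1$. Write $V^s(\mathbf n)$ for the value of $V$ at noise $\mathbf n$ when we set $Z=z_s$ and hold nothing else. Write $Y(\mathbf n)$ for the common value of $Y^0(\mathbf n)$ and $Y^1(\mathbf n)$.

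Suppose each covariate has labels $i(V),o(V)\in\{0,1\}$, which are equal unless $V\in S$. Let $T\subseteq X$. Call $\mathbf n'$ a *rewiring of $\mathbf n$ on $T$* if it differs from $\mathbf n$ only at covariates $V\in T$ with $i(V)\ne o(V)$, and
$$f_V\big(\mathrm{Pa}(V)^{i(V)}(\mathbf n),\,n'_V\big)=V^{o(V)}(\mathbf n)\qquad\text{for all }V\in T.\tag{1}$$
When $i(V)=o(V)$, equation (1) holds automatically.

**Lemma A.2.** *Every noise vector has a rewiring on $T$, and is itself a rewiring on $T$ of some noise vector. If $\mathbf n'$ is a rewiring of $\mathbf n$, then $Y(\mathbf n')=Y(\mathbf n)$.*

*Proof.* Given $\mathbf n$, positivity provides each $n'_V$ in (1).

Given $\mathbf n'$, choose $\mathbf n$ in topological order, copying the coordinates that must agree. At any other $V$, the left side of (1) is already determined. The right side is $f_V(\mathrm{Pa}(V)^{o(V)}(\mathbf n),n_V)$, and positivity provides a suitable $n_V$.

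For the last claim, pass from $\mathbf n$ to $\mathbf n'$ one coordinate at a time, in reverse topological order. Consider the step from $\mathbf m$ to $\mathbf m'$ that changes the noise of $V\in S$. The other ancestors of $V$ still have their noise from $\mathbf n$. So (1) says that $V^{o(V)}(\mathbf m)$ and $V^{i(V)}(\mathbf m')$ have a common value $v$. Then
$$Y(\mathbf m)=Y(z_{o(V)},v;\mathbf m)=Y(z_{i(V)},v;\mathbf m)=Y(z_{i(V)},v;\mathbf m')=Y(\mathbf m').$$
The outer equalities hold because $V$ is held at the value it would take anyway. The second is invariance under $\{V\}$. The third holds because the noise of a held variable is not used. ∎

**Proof of Theorem 3.2.** Clearly 1 implies 2. Additive models are finite and discrete, so Proposition 3.1 shows that 2 implies 3.

*3 implies 4.* A path meets $W$ if and only if it meets $D$. So by 3 there are constants such that every path $\pi$ satisfies
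$$\mathbb 1\{\pi\text{ meets }D\}=c_0+\sum_{V\in S\cap\pi}c_V.\tag{2}$$

Suppose some path has a covariate $V\notin D$ between two members of $D$. As $V\notin D$, a second path passes through $V$ and avoids $D$. Exchange the parts of the two paths after $V$. Both new paths meet $D$, so the left sides of (2) now sum to 2 instead of 1. The sum of the right sides is unchanged, which is a contradiction.

Hence no path returns to $D$, and the left side of (2) is the number of exits on $\pi$. Give each exit weight 1, each $V\in S$ weight $-c_V$, and everything else weight 0. All paths then have weight $c_0$, so Lemma A.1 gives a real solution of the equations in 4. Rounding every value down gives an integer solution.

*4 implies 1.* Take a positive model that is invariant under every member of $\Sigma$, and fix $z_0,z_1$.

**Step 1: splitting the graph.** Let $C$ consist of $Z$, $D$ and all ancestors of $D$. Then $Y\notin C$. Since no path returns to $D$, no member of $C\setminus D$ has an ancestor in $D$.

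Call an edge from $C$ to its complement a *boundary edge*. The head of an exit has a parent in $D$ and is not in $D$, so it lies outside $C$. The exits are therefore exactly the boundary edges whose tail is in $D$. In particular,
$$h^+(U)=h^-(V)\quad\text{for every non-boundary edge }U\to V.\tag{3}$$

Fix a noise vector $\mathbf n$. Let $\xi$ assign to each boundary edge a value of its tail. Evaluate the equations outside $C$ at $\mathbf n$, with each variable reading $\xi$ on its incoming boundary edges. Call the resulting outcome $F(\xi)$. The function $F$ depends only on the noise outside $C$.

**Step 2: two assignments that preserve the outcome.** Fix an integer $k$, and put
$$i(V)=\mathbb 1\{h^-(V)\ge k\},\qquad o(V)=\mathbb 1\{h^+(V)\ge k\}.$$
These labels agree on $X\setminus S$, so Lemma A.2 applies. Define
$$\xi_k^{+}(U\to V)=U^{o(U)}(\mathbf n),\qquad \xi_k^{-}(U\to V)=U^{i(V)}(\mathbf n).$$
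We claim that
$$F(\xi_k^{+})=Y(\mathbf n)=F(\xi_k^{-}).\tag{4}$$

For the first equality, let $\mathbf n'$ be a rewiring of $\mathbf n$ on $X\cap C$. Run the model at $\mathbf n'$ with $Z=z_{o(Z)}$. By (1), (3) and induction, each $U\in C$ takes the value $U^{o(U)}(\mathbf n)$. The outcome is thus $F(\xi^+_k)$. It also equals $Y(\mathbf n')=Y(\mathbf n)$.

For the second, choose $\mathbf m$ such that $\mathbf n$ is a rewiring of $\mathbf m$ on $X\setminus C$. The vectors $\mathbf m$ and $\mathbf n$ agree on $C$ and at $Y$. Consider the evaluation of $F(\xi_k^-)$. By (1), (3) and induction, each variable $V\notin C$ receives the input $\mathrm{Pa}(V)^{i(V)}(\mathbf m)$, and each such covariate returns $V^{o(V)}(\mathbf m)$. The outcome is thus $Y^{i(Y)}(\mathbf m)=Y(\mathbf m)=Y(\mathbf n)$. This proves (4), for every $k$ and $\mathbf n$.

**Step 3: invariance under $D$.** Fix a value $d$ of $D$. Let $\zeta_k$ assign $d_U$ to each exit $U\to V$. On the other boundary edges, let $\zeta_k$ agree with $\xi_k^+$. Neither $\zeta_k$ nor $F$ depends on the noise in $D$.

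For a given $k$, we may therefore choose the noise in $D$ as we like. Using positivity, choose it in topological order so that $U^{o(U)}=d_U$ for all $U\in D$. For this noise, $\xi_k^+=\zeta_k$.

On an exit $U\to V$, we have $h^-(V)\ge k+1$ exactly when $h^+(U)\ge k$, so $\xi^-_{k+1}$ also assigns $d_U$. On the other boundary edges $h^-(V)=h^+(U)$, so $\xi^-_{k+1}$ agrees there with $\xi^+_{k+1}$. Hence $\xi^-_{k+1}=\zeta_{k+1}$, and (4) gives
$$F(\zeta_k)=F(\zeta_{k+1}).$$

This holds for every $k$. For sufficiently small $k$ we have $F(\zeta_k)=Y(z_1,d)$, and for sufficiently large $k$ we have $F(\zeta_k)=Y(z_0,d)$. So $Y$ is invariant under $D$.

**Step 4: invariance under $W$.** Hold $W=w$, and let $d$ be the value of $D$ when $Z=z_0$. Consider an exit $U\to V$. Since $V\notin D$, it reaches $Y$ without meeting $W$. Since $U\in D$, every directed path from $Z$ to $U$ must then meet $W$, possibly at $U$ itself. So $U$ takes the value $d_U$ whatever the value of $Z$.

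The variables outside $D$ thus receive the same inputs from $D$ as when $D$ is held at $d$. Hence $Y(z_s,w)=Y(z_s,d)$ for $s=0,1$, and Step 3 completes the proof. ∎

**Proof of Corollary 3.3.** The span in condition 3 consists of the functions $\pi\mapsto c_0+\sum_{U\in S\cap\pi}c_U$. Also, $1-t_{\{V\}}$ indicates that a path uses $V$, and $t_X$ indicates that it uses the edge $Z\to Y$.

By Lemma A.1, condition 3 in either case asks for a function on the vertices of $\mathcal B$ that changes by 1 across the stated edge and is constant across every other edge. Such a function exists exactly when the stated edge is a bridge. ∎

### A.2 Experiments and Nonlocal Games

#### A.2.1 Strategies Give Counterexamples

**Proof of Lemma 4.2.** Add a generator $e$ and the triple $(e,e,e)$, which forces $e=1$. For each original generator $g$, including $J$, add the triple $(g,g,e)$. For each pair $g,g'$ that is required to commute, add a new generator $c$ and the triple $(g,g',c)$.

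For an equation with generators $g_{k_1},\dots,g_{k_q}$, put $s_0=e$. Let $s_q$ be $e$ if $\delta_E=0$ and $J$ if $\delta_E=1$. Add new generators $s_1,\dots,s_{q-1}$ and the triples $(s_{r-1},g_{k_r},s_r)$ for $1\le r\le q$.

These triples imply all the relations of $\Gamma$, and they express each new generator as a product of original ones. Conversely, they all hold in $\Gamma$ when the new generators are read as those products. Each such product has commuting factors that square to the identity, so it also squares to the identity. ∎

**Proof of Proposition 4.3.** We identify the generators with their images in $Q$. Choose $\varphi:Q\to\{0,1\}$ with $\varphi(Jq)=1-\varphi(q)$, which is possible because $J$ has order 2.

Fix $\varepsilon\in\{0,1\}$ and let $Z\in\{0,1\}$. Each $N$ below is a separate noise with full support on the domain of the variable being defined. Set $L_{0,4}=NJ^{\varepsilon Z}$. For the $j$th triple $(a,b,c)$, set $A_j=Z\oplus N$ and
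$$L_{j,1}=NL_{j-1,4}\,a^{A_j},\qquad L_{j,2}=NL_{j,1}\,b^{Z},$$
$$L_{j,3}=NL_{j,2}\,a^{A_j},\qquad L_{j,4}=NL_{j,3}\,b^{Z}.$$
Finally set
$$R_1=Nx_1^Z,\qquad R_i=NR_{i-1}\,x_{i-1}^Zx_i^Z,\qquad Y=\varphi\big(L\,(RJ^Z)^{-1}\big)\oplus N.$$
This model is positive, and it is additive if $|Q|=2$.

Below, $\kappa$ and $\kappa'$ denote elements of $Q$ that depend on the noise and the held values but not on $Z$.

On the right chain, $R_1x_1^Z=N$ and $R_ix_i^Z=NR_{i-1}x_{i-1}^Z$ for each covariate that is not held. So $RJ^Z=\kappa'$ if nothing on this chain is held, and $RJ^Z=\kappa'x_i^Z$ if $R_i$ is held.

On the left chain, a complete block multiplies on the right by $a^{A_j}b^Za^{A_j}b^Z=1$. Using also $a^{Z\oplus N}=a^Na^Z$, we obtain the following values.

| Held on the left | Value of $L$ |
|---|---|
| nothing | $\kappa J^{\varepsilon Z}$ |
| $L_{j,1}$ | $\kappa a^Z$ |
| $L_{j,2}$ | $\kappa a^Zb^Z=\kappa c^Z$ |
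| $L_{j,3}$ | $\kappa b^Z$ |
| $L_{j,1}$ and $A_j$ | $\kappa$ |
| $L$ | $\kappa$ |

Under every member of $\Sigma$, the argument of $\varphi$ is therefore $\kappa\kappa'^{-1}$, and $Y$ is invariant.

Since $J$ is central, under $\emptyset$, $\{R\}$ and $\{L,R\}$ the argument is $\kappa\kappa'^{-1}$ multiplied by $J^{\varepsilon Z}$, $J^{(1+\varepsilon)Z}$ and $J^Z$, respectively. Multiplication by $J$ always flips $Y$. So $\varepsilon=0$ refutes (I) and (II), and $\varepsilon=1$ refutes (III). ∎

#### A.2.2 And Counterexamples Give Strategies

**Proof of Proposition 4.4.** Fix $z_0$, $z_1$ and a value $n_Y$ at which the conclusion fails, for some held values and some values of the other noises. Put
$$y_s(l,r)=f_Y(z_s,l,r,n_Y),\qquad s=0,1.$$

**Step 1: the set on which $\Gamma$ acts.** Let $\rho_0$ be the set of pairs of values of $R$ under $z_0$ and $z_1$, as the noise varies. For $1\le i\le p$, let $\rho_i$ be the corresponding set when $R_i$ is held, as the noise and the held value vary.

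Both projections of each $\rho_i$ are onto the domain of $R$. For $i<p$ this is positivity at $R$, and $\rho_p$ is the equality relation.

Invariance under $\{L\}$ gives
$$y_0(l,r)=y_1(l,r')\qquad\text{for all }l\text{ and all }(r,r')\in\rho_0.\tag{5}$$
It follows that $y_0(l,\cdot)=y_0(l',\cdot)$ if and only if $y_1(l,\cdot)=y_1(l',\cdot)$. Call $l$ and $l'$ equivalent in that case, and let $\Omega$ be the set of classes $[l]$.

**Step 2: the generators.** For $0\le i\le p$, write $\sigma_i[l]=[l']$ if
$$y_0(l,r)=y_1(l',r')\qquad\text{for all }(r,r')\in\rho_i.$$
Since both projections of $\rho_i$ are onto, each of $[l]$ and $[l']$ determines the other. So $\sigma_i$ is an injective partial function on $\Omega$. By (5), $\sigma_0$ is the identity.

Let $K$ be a set of covariates on the left, where we count the $A_j$ as being on the left. The two sides have separate noises and share only the parent $Z$. Every possible pair of values of $L$ therefore occurs together with every possible pair of values of $R$. So for our fixed $z_0,z_1,n_Y$, invariance under $K\cup\{R_i\}$ is equivalent to
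$$[L(z_1,k)]=\sigma_i[L(z_0,k)]\quad\text{for all noises and all held values }k.\tag{6}$$
Likewise, invariance under $K$ alone is equivalent to (6) with $i=0$.

Each generator $x_i$ occurs in a triple, so (6) holds for some $K=\{L_{j,s}\}$ with $s\le3$. By positivity at $L$, each of $L(z_0,k)$ and $L(z_1,k)$ ranges over the whole domain of $L$. Hence $\sigma_i$ is a permutation of $\Omega$. We write $\sigma_a$ for $\sigma_i$ when $a=x_i$.

**Step 3: the relations.** Take the $j$th triple $(a,b,c)$. Fix all the noise and a held value of $L_{j,1}$. Let $\lambda_s$ and $\mu_s$ be the resulting values of $L_{j,2}$ and $A_j$ when $Z=z_s$. For $\alpha,\beta,\gamma\in\{0,1\}$, let $H_{\alpha\beta\gamma}$ be the class of $L$ when we set
$$L_{j,2}=\lambda_\alpha,\qquad A_j=\mu_\beta,\qquad Z=z_\gamma .$$

By (6), the four experiments of this triple give, in order,
$$H_{1\beta1}=H_{0\beta0},\qquad H_{111}=\sigma_aH_{000},\qquad H_{\alpha11}=\sigma_cH_{\alpha00},\qquad H_{\alpha\beta1}=\sigma_bH_{\alpha\beta0}.$$
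For the last of these we hold $L_{j,3}$ at the value computed from its parents $\lambda_\alpha$ and $\mu_\beta$, which does not involve $Z$.

Put $\omega=H_{000}$. Then
$$\sigma_c\omega=H_{011}=\sigma_bH_{010}=\sigma_bH_{111}=\sigma_b\sigma_a\omega$$
and
$$\sigma_a\omega=H_{111}=\sigma_cH_{100}=\sigma_c\sigma_b^{-1}H_{101}=\sigma_c\sigma_b^{-1}\omega .$$
By positivity at $L$, the class $\omega$ is arbitrary. So $\sigma_b\sigma_a=\sigma_c=\sigma_a\sigma_b$. By Lemma 4.2, the map $x_i\mapsto\sigma_i$ defines an action of $\Gamma$ on $\Omega$.

**Step 4: $J$ acts non-trivially.** Suppose $\sigma_p$ is the identity. We continue to work at the fixed $z_0,z_1,n_Y$. Taking $K=\{L\}$ in (6) gives invariance under $\{L,R\}$. Taking $K=\emptyset$ shows that invariance under $\emptyset$ and under $\{R\}$ are equivalent, because $\sigma_p=\sigma_0$. In each of (I)–(III), this contradicts the choice of $z_0,z_1,n_Y$.

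**Step 5: additive models.** In an additive model, $\Omega$ is the quotient of the domain of $L$ by $\ker B_{YL}$. The difference $L(z_1,k)-L(z_0,k)$ depends on neither the noise nor $k$. By (6), every $\sigma_i$ is a translation of $\Omega$, so they all commute. ∎

**Proof of Theorem 4.1.** The construction in Section 4.1 has the stated form and takes polynomial time.

*Discrete models.* If $J\ne1$ in $\Gamma$, Proposition 4.3 with the countable group $Q=\Gamma$ gives discrete counterexamples. Proposition 4.4 gives the converse. Now apply (G3).

*Finite models.* A finite quotient in which $J\ne1$ gives finite counterexamples. Conversely, a finite counterexample gives an action on a finite set in which $J$ is non-trivial, and hence such a quotient. Now apply (G2).

*Additive models.* A solution $(u_k)$ of the system defines a homomorphism onto the additive group $\mathbb Z_2$, with $g_k\mapsto u_k$ and $J\mapsto1$. This gives additive counterexamples.

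Conversely, an additive counterexample gives an abelian quotient of $\Gamma$ in which $J$ is non-trivial. Its generators have order at most 2, so it is a vector space over $\mathbb Z_2$. Choose a linear functional that takes the value 1 at $J$. Its values at the $g_k$ solve the system. Now apply (G1).

The final sentence of the theorem is part of Proposition 4.3. ∎

**Proof of Corollary 4.5.** The first and third claims follow from (G4) and statements (I) and (II) of Theorem 4.1.

For the second, note that invariance in a finite model depends only on finitely many function tables. Finite counterexamples can therefore be enumerated and checked. A sound and complete effective proof system, run alongside this enumeration, would decide the implication. So would a computable bound on the size of a smallest counterexample. Both contradict the first claim. ∎
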